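# Whittle Indexability of Three-State Collapsing Bandits on Reachable Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** After its first activation, a collapsing bandit visits only countably many beliefs. We ask whether the Whittle index can exist at all of them even when it fails to exist elsewhere in the simplex. We answer this for three-state arms with monotone rewards and one TP2 transition matrix $P$ shared by both actions. On the full simplex, such arms can fail to be indexable at every discount factor $\beta>1/2$. On the reachable beliefs they are indexable whenever $\beta(1-\mu)<1$, where $\mu$ is the smallest eigenvalue of $P$. In particular, this holds for every $\beta<1$ if $\det P\ge0$, and for every TP2 matrix if $\beta<(2+\sqrt2)/4\approx0.853$. The trade-off between $\mu$ and $\beta$ is asymptotically sharp, including its constant. The result fails for four states and for action-dependent transition matrices.

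## I. Introduction

A planner who monitors many patients, channels or machines can attend to only a few at a time. The restless multi-armed bandit (RMAB) models this problem, and Whittle's policy [1] activates the arms with the largest indices. The index of an arm is the subsidy at which resting it becomes optimal. It is meaningful only if the arm is *indexable*, that is, if a larger subsidy never makes activation preferable again.

In a *collapsing bandit* [2], activation reveals the state and resting reveals nothing. Indexability is usually sought on the whole belief simplex. Yet once an arm has been activated, its belief is determined by the last observed state and the time since that observation. The policy consults the index only at these beliefs. For three hidden states, we show that this distinction changes the answer.

### A. Related Work

Two-state arms with action-independent dynamics are indexable for every $\beta$ [3], [4]. For more states, Liu [5] proved indexability when $\beta\le1/2$. Liu and Jia [6] assume indexability to prove convergence of an approximate index, and they test it numerically on three-state arms. Multi-state results for all $\beta$ are available when an action restarts the chain [7], [8]. Restricting attention to a countable set of beliefs is a standard device. In [9] it supports a partial conservation law analysis, whose conditions are checked instance by instance.

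Our starting point is the work of Meshram, Krishna and Kaza [10] on three-state TP2 arms, which includes the birth–death model and the case of identical transition matrices. Their Theorem 4 asserts indexability on the simplex when $\beta^2D_{\Gamma,\tau}\le2(1-\beta)$, where $D_{\Gamma,\tau}\le 2$ measures the discrepancy between posterior and predicted beliefs. This would cover every $\beta\le(\sqrt5-1)/2$. Example 1 below shows that the assertion fails for every $\beta$ between $1/2$ and that value. Their Lipschitz estimate for the subsidy sensitivity is derived on regions with a common optimal policy, and the sensitivity can jump between regions. We use no result of [10].

Two ingredients of our proof are classical. Establishing indexability through positive marginal work is the approach of Niño-Mora [11]. Obtaining an alternating eigenvector from the adjugate matrix goes back to Gantmacher and Krein [12].

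### B. Our Contributions

1. We prove indexability on the reachable beliefs when $\beta(1-\mu)<1$ (Theorem 1). To our knowledge, this is the first result for the model of [5] that covers every discount factor on an open set of three-state chains.
2. We show that the constant in this condition cannot be improved as $\beta\to1$ (Theorem 2). For symmetric TP2 birth–death chains, the sign of $\det P$ exactly decides whether indexability holds for all discount factors and monotone rewards.
3. We show that Theorem 1 does not extend to the full simplex, to four states, or to action-dependent dynamics.

Section II gives the model, and Section III reduces the single-arm problem to three dimensions. Section IV contains the main results, Section V the examples and Section VI the conclusion. Longer proofs are in the appendices.

## II. Mathematical Model

Lagrangian relaxation separates an RMAB into single arms, each paid a subsidy $\lambda$ when passive [1]. We therefore consider one arm. It has states $\{0,1,2\}$, actions $0$ (passive) and $1$ (active), rewards $r(i,a)$, transition matrices $P^0,P^1$ and discount factor $\beta\in(0,1)$. Beliefs are row vectors, and $e_i$ is the point mass at $i$. Functions of the state are column vectors. A nonnegative matrix is TP2 if its $2\times2$ minors are nonnegative.

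**Assumption 1.**

1. $P^0=P^1=P$, and $P$ is TP2.
2. The activation gain $r_i:=r(i,1)-r(i,0)$ is monotone in $i$.

When $P^0=P^1$, this is weaker than Assumption 1 of [10]. Reversing the state labels preserves TP2, so we take $r_0\le r_1\le r_2$. The chain need not be irreducible.

### A. Belief Update

The passive action moves the belief $\omega$ to $\omega P$. The active action reveals the current state $i$ and moves the belief to $\Gamma_i=e_iP$. The set of *reachable beliefs* is
$$\Pi_R=\{e_iP^k:\ i\in\{0,1,2\},\ k\ge1\}.$$
Under every policy, the belief stays in $\Pi_R$ after the first activation.

### B. Problem Formulation

Let $Q^\lambda(\omega,a)$ be the optimal action value, and let $\Delta(\omega,\lambda)=Q^\lambda(\omega,0)-Q^\lambda(\omega,1)$.

**Definition 1 (Indexability).** The arm is *indexable at $\omega$* if
$$\{\lambda:\Delta(\omega,\lambda)\ge0\}=[W(\omega),\infty)$$
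for a real number $W(\omega)$, the Whittle index. It is indexable on a set if it is indexable at each point of that set.

## III. Single-Armed Restless Bandit

Put $M=\beta P$, $M^\infty=0$ and $\rho=r-\lambda\mathbf 1$. Let $q=q(\lambda)$ be the unique fixed point of the contraction
$$q_i=\rho_i+\max_{1\le n\le\infty}(M^nq)_i. \tag{1}$$

A *schedule* $\sigma$ assigns to each observed state $i$ a delay $\sigma_i\in\{1,2,\dots,\infty\}$ until the next activation. It is *optimal* if each $\sigma_i$ attains the maximum in (1). Let $K$ be the matrix with rows $e_iM^{\sigma_i}$. The vector
$$m=(I-K)^{-1}\mathbf 1\ge\mathbf 1$$
counts the discounted activations under $\sigma$, starting with one at time zero. Write
$$f_i(n)=(M^nq)_i,\qquad g_i(n)=(M^nm)_i .$$
These are the value and the work obtained by waiting $n$ steps after observing $i$. The next two lemmas hold for any number of states and any common transition matrix.

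**Lemma 1 (Reduction).**

1. $\Delta(\omega,\lambda)=\max_{1\le n\le\infty}\omega M^nq-\omega q$.
2. The vector $q(\lambda)$ is continuous and decreasing in $\lambda$. Moreover, $\Delta<0$ if $\lambda<\min r$, and $\Delta\ge0$ if $\lambda\ge\max r$.
3. Every sequence of nonzero numbers $\eta\to0$ has a subsequence along which $q(\lambda+\eta)=q(\lambda)-\eta(m+o(1))$, where $m$ belongs to a schedule optimal at $\lambda$.

**Lemma 2 (Changing one delay).** If $\sigma$ and $\sigma'$ differ only at $i$, then $g_i(\sigma_i')-g_i(\sigma_i)$ has the same sign under both schedules.

The proofs are in Appendix A.

**Lemma 3 (Spectrum).** A $3\times3$ TP2 stochastic matrix maps nondecreasing vectors to nondecreasing vectors, and it has real eigenvalues $1,\theta,\mu$ with $1\ge\theta\ge|\mu|$. The eigenvalue $\mu$ has an eigenvector $\phi$ with
$$\phi_0\le0,\qquad \phi_1\ge0,\qquad \phi_2\le0. \tag{2}$$
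Moreover, $\mu\ge-(3-2\sqrt2)$, and $\phi_1>0$ if $\mu<0$.

The proof is in Appendix B.

Call $(i,k,n)$ a *tie* if $1\le k<n<\infty$ and $f_i(k)=f_i(n)>0$. The central step is to show that the earlier of two tied activations produces more work.

**Proposition 1 (Work at a tie).** Under Assumption 1, let $(i,k,n)$ be a tie, and let $\sigma$ be an optimal schedule with $\sigma_i\le k$. Then:

1. $i\ne2$.
2. If $i=0$, then $g_0(k)>g_0(n)$.
3. If $i=1$ and $\beta(1-\mu)<1$, then $g_1(k)>g_1(n)$.

The proof is in Appendix C.

**Remark 1.** The beliefs $e_1P^k$ need not be monotone in the likelihood ratio order, so part 3 is the main difficulty. We handle it by expanding $m$ in the basis $q,\mathbf 1,\phi$. At a tie the $q$ component cancels, and the eigenvalue $\theta$ disappears with it. This is why no mixing assumption is needed.

## IV. Indexability and the Whittle Index

**Theorem 1 (Indexability on reachable beliefs).** Under Assumption 1, the arm is indexable at $e_0P^k$ and $e_2P^k$ for all $k\ge1$ and all $\beta\in(0,1)$. It is indexable on all of $\Pi_R$ if
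$$\beta(1-\mu)<1. \tag{3}$$

*Proof.* Let $\omega=e_iP^k$, and assume (3) if $i=1$. By Lemma 1,
$$\beta^k\Delta(\omega,\lambda)=\max_{k<n\le\infty}f_i(n)-f_i(k).$$
Suppose indexability fails at $\omega$. By continuity, there are $\lambda<\lambda'$ such that $\Delta(\omega,\cdot)$ vanishes at $\lambda$ and is negative on $(\lambda,\lambda']$. Then $\omega q(\lambda)\ge\omega q(\lambda')>0$. Hence, at $\lambda$, every maximizing $n$ is finite and gives a tie $(i,k,n)$.

Take $\sigma$ from Lemma 1(3) with $\eta\downarrow0$. At $\lambda+\eta$ we have $f_i(k)>f_i(n)$, so
$$g_i(k)\le g_i(n)\quad\text{for every maximizing } n. \tag{4}$$
If $\sigma_i\le k$, this contradicts Proposition 1.

If $\sigma_i>k$, then $f_i(\sigma_i)\ge f_i(k)\ge f_i(\sigma_i)$. Thus $n=\sigma_i$ is a maximizer, and replacing $\sigma_i$ by $k$ gives another optimal schedule. By Lemma 2, (4) still holds for this $n$ under the new schedule. This again contradicts Proposition 1. ∎

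**Corollary 1.** Under Assumption 1, the arm is indexable on $\Pi_R$ in each of the following cases:

1. $\det P\ge0$ and $\beta\in(0,1)$ is arbitrary.
2. $\beta<(2+\sqrt2)/4$.

*Proof.* If $\mu<0$, then $\det P=\theta\mu<0$. This gives the first case. The second follows from $1-\mu\le4-2\sqrt2$. ∎

**Remark 2 (Initial beliefs).** Lemma 1 gives $W(e_i)=r_i$. At a stationary distribution $\pi$, passivity is optimal exactly when $\pi q(\lambda)\le0$, so the arm is indexable there too. Thus, under (3), an arm started in a known state or in stationarity has a Whittle index at every time.

### A. Sharpness of the Trade-off

Let $R=(I-M)^{-1}$.

**Proposition 2.** Let $P$ be TP2 with $\mu<0$. Suppose $\theta$ has an eigenvector $x$ with $x_0<0=x_1<x_2$, and
$$\beta P_{10}>(1-\beta)R_{00}. \tag{5}$$
Then, for some strictly increasing $r$, the arm is not indexable at $\Gamma_1$.

Condition (3) can be written as $\mu>-(1-\beta)/\beta$. Its constant is optimal.

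**Theorem 2 (Sharpness).** Fix $C>1$. For every $\beta$ sufficiently close to $1$, there is an arm satisfying Assumption 1, with all $P_{ij}>0$ and
$$\mu=-C\,\frac{1-\beta}{\beta},$$
that is not indexable at $\Gamma_1$.

Both proofs are in Appendix D.

### B. Birth–Death Model

Consider the model of [10] with common matrix
$$P=\begin{bmatrix}1-p&p&0\\ d&1-p-d&p\\ 0&d&1-d\end{bmatrix}.$$

**Corollary 2.**

1. If $p+d+\sqrt{pd}\le1$, the arm is indexable on $\Pi_R$ for all $\beta$ and all monotone $r$.
2. Let $p=d\le(3-\sqrt5)/2$, which is the symmetric TP2 range. Then the conclusion of part 1 holds if and only if $p\le1/3$, that is, if and only if $\det P\ge0$.

*Proof.* The eigenvalues $\theta,\mu$ are $1-p-d\pm\sqrt{pd}$. The matrix is TP2 exactly when $(1-\max\{p,d\})(1-p-d)\ge pd$. This holds when $\mu\ge0$, so Theorem 1 gives part 1.

If $p=d>1/3$, then $\mu<0$, and $x=(-1,0,1)^\top$ is an eigenvector for $\theta$. Also,
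$$(1-\beta)R_{00}=\frac13+\frac{1-\beta}{2(1-\beta\theta)}+\frac{1-\beta}{6(1-\beta\mu)}.$$
Thus (5) holds for $\beta$ near $1$. ∎

For example, (5) holds when $p=d=3/8$ and $\beta=0.98$.

### C. Index Computation

Under (3), for $\omega\in\Pi_R$, we have $\Delta(\omega,\lambda)<0$ exactly when $\lambda<W(\omega)$. Hence bisection on the sign of $\Delta$, as proposed in [10], converges to the index from the bracket $[r_0,r_2]$. By Lemma 1, evaluating $\Delta$ requires only the three-dimensional fixed point (1), with no grid on the simplex.

## V. Examples

In each example, passivity is strictly optimal at some subsidy and activation is strictly optimal at a larger one. Such a reversal survives small perturbations of the data, so the absorbing states below are only a convenience.

### A. Unreachable Beliefs

**Example 1.** Fix $\beta>1/2$, and choose $p\in(0,1)$ with $\beta\big(1-p+\frac{p}{1-\beta}\big)>1$. For small $\epsilon>0$, let
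$$P=\begin{bmatrix}1&0&0\\1-p&0&p\\0&0&1\end{bmatrix},\qquad 
q=\begin{bmatrix}-p-\epsilon\\-2\epsilon\\1-p-\epsilon\end{bmatrix},\qquad 
r=\begin{bmatrix}q_0\\q_1\\(1-\beta)q_2\end{bmatrix}.$$
Assumption 1 holds and $\det P=0$, so the arm is indexable on $\Pi_R$.

We have $P^2=P$ and $Pq=(q_0,-\epsilon,q_2)^\top$. For $\lambda$ near $0$, the solution of (1) is therefore $q-\lambda m$, with schedule $(\infty,\infty,1)$ and $m=(1,1,\frac1{1-\beta})^\top$.

Choose $\omega=(0,1-s,s)$ with $s(1-\beta)q_2=(1-s)(2-\beta)\epsilon$. Then $\omega q=\omega Mq$ and $(1-\beta)\omega Pq=(1-s)\epsilon>0$. So, near $\lambda=0$,
$$\Delta(\omega,\lambda)=\lambda\,(\omega m-\omega Mm).$$
As $\epsilon\to0$, the slope tends to $1-\beta\big(1-p+\frac p{1-\beta}\big)<0$. Hence the arm is not indexable at $\omega$.

To meet all of Assumption 1 of [10], reverse the labels and add the same steeply increasing reward to both actions. Neither operation affects indexability.

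### B. Four States

**Example 2.** Let $\beta=0.95$ and
$$P=\frac13\begin{bmatrix}3&0&0&0\\1&1&1&0\\0&1&1&1\\0&0&0&3\end{bmatrix},\qquad r=\Big(-3,-\tfrac{53}{44},-\tfrac1{40},\tfrac3{20}\Big)^{\!\top}.$$
This birth–death matrix is TP2, with eigenvalues $1,1,2/3,0$. At $\lambda=0$, the solution of (1) is $q=(-3,-\frac{53}{44},\frac{35}{44},3)^\top$, and
$$f_2(n)=\beta^n\Big(1-\tfrac9{44}\big(\tfrac23\big)^n\Big).$$
This sequence is strictly log-concave, and $f_2(1)=f_2(2)$. The only optimal schedule with $\sigma_2=1$ is $(\infty,\infty,1,1)$. It has $m=(1,1,\frac{459}{41},20)^\top$, so $g_2(1)<10.2<10.5<g_2(2)$. By Lemma 4 in Appendix D, the arm is not indexable at the reachable belief $\Gamma_2$.

### C. Action-Dependent Dynamics

**Example 3.** Let $P^0$ be the matrix of Example 1 with $p=1/2$, and let $P^1=(P^0+\mathbf 1e_1)/2$. Both are TP2 with determinant zero. Take $\beta=0.9$, $r(\cdot,0)=0$ and $r(\cdot,1)=(-1.2,-0.19,0.6355)^\top$.

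With $\Gamma_i=e_iP^1$, equation (1) becomes
$$q_i=\rho_i+\beta\max_{0\le n\le\infty}\Gamma_i(\beta P^0)^nq .$$
At $\lambda=0$ its solution is $q=(-1.2,-0.19,1)^\top$. For $\lambda$ near $0$, the maximum is attained at $n=\infty$ for $i=0,1$, and at $n=0$ or $n=1$ for $i=2$. Apart from the common term $\lambda/(1-\beta)$, the two resulting policies have the following values at $\Gamma_2$:
$$0.405-\frac{2}{1.1}\lambda\quad(n=0),\qquad 0.405-\frac{3.6}{1.57}\lambda\quad(n=1).$$
Since $2/1.1<3.6/1.57$, the belief $\Gamma_2$ is strictly passive for small $\lambda<0$ and strictly active for small $\lambda>0$.

## VI. Conclusion

For three-state TP2 arms with action-independent dynamics, the bound $\beta\le1/2$ is tight on the simplex but far from tight on the reachable beliefs. There, nonnegativity of the one minor that TP2 leaves unconstrained, the determinant, gives indexability at every discount factor.

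The best discount threshold valid for all three-state TP2 matrices lies between $0.853$ and $0.98$, and we have not determined it. We also leave open whether Corollary 1(1) extends to nonmonotone rewards or to all stochastically monotone matrices.

## References

[1] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[2] A. Mate, J. Killian, H. Xu, A. Perrault and M. Tambe, "Collapsing bandits and their application to public health intervention," *NeurIPS*, 2020.

[3] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] J. Le Ny, M. Dahleh and E. Feron, "Multi-UAV dynamic routing with partial observations using restless bandit allocation indices," *American Control Conference*, 2008.

[5] K. Liu, "Relaxed indexability and index policy for partially observable restless bandits," arXiv:2107.11939.

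[6] K. Liu and Q. Jia, "From relaxed indexability to exact indexability: A $t$-step approach for partially observable restless bandits," arXiv:2608.24167.

[7] R. Meshram and K. Kaza, "Indexability and rollout policy for multi-state partially observable restless bandits," arXiv:2108.00892.

[8] N. Akbarzadeh and A. Mahajan, "Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index," arXiv:2008.06111.

[9] K. Liu and Q. Jia, "General formulation and PCL-analysis for restless bandits with limited observability," arXiv:2307.03034.

[10] R. Meshram, A. Krishna and K. R. Kaza, "Whittle index policy for three state collapsing bandits," arXiv:2610.36733.

[11] J. Niño-Mora, "Restless bandits, partial conservation laws and indexability," *Adv. Appl. Probab.*, vol. 33, 2001.

[12] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, 2002.

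## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The law of the hidden chain does not depend on the policy. We may therefore subtract $r(s,0)+\lambda$ from both rewards in each state $s$ without changing $\Delta$. Activation in state $i$ then earns $\rho_i$, and passivity earns nothing.

Let $U$ be the resulting value function, and put $q_i=\rho_i+\beta U(\Gamma_i)$. Activation at $\omega$ is worth $\omega q$. Nothing is observed before the first activation, so $U(\omega)=\max_{0\le n\le\infty}\omega M^nq$. This gives (1) and part 1.

Every schedule satisfies $q\ge\rho+Kq$. Hence
$$q(\lambda)\ge(I-K)^{-1}r-\lambda m, \tag{6}$$
with equality for optimal schedules. Since $1\le m_i\le1/(1-\beta)$, the vector $q$ is Lipschitz and decreasing in $\lambda$. If $\rho>0$, then $q>0$ and $q-Mq\ge\rho>0$, so $M^nq\le Mq<q$ for $1\le n\le\infty$. If $\rho\le0$, then $q=\rho$. This proves part 2.

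For part 3, choose an optimal schedule at each $\lambda+\eta$, with work vector $m^\eta$. Pass to a subsequence along which each delay is constant or tends to infinity. Then the matrices $K$ converge, the limiting schedule is optimal at $\lambda$, and $m^\eta\to m$. Applying (6) at both subsidies gives
$$q(\lambda)-\eta m\le q(\lambda+\eta)\le q(\lambda)-\eta m^\eta.\qquad∎$$

*Proof of Lemma 2.* We have
$$(I-K')(m'-m)=(K'-K)m,\qquad (I-K)(m'-m)=(K'-K)m'.$$
Both right sides vanish outside coordinate $i$, where they equal the two differences in question. The inverses of $I-K$ and $I-K'$ have positive diagonals. So both differences have the sign of $m_i'-m_i$. ∎

## Appendix B: Proof of Lemma 3

**Eigenvalues.** The rows of $P$ increase in the likelihood ratio order, and hence stochastically. So $P$ preserves nondecreasing vectors. Its action on the increments $(x_1-x_0,x_2-x_1)$ is therefore a nonnegative $2\times2$ matrix. That matrix has real eigenvalues $\theta\ge|\mu|$, and these are the remaining eigenvalues of $P$.

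**Eigenvector.** Let $J=\operatorname{diag}(-1,1,-1)$. The entries of $J\operatorname{adj}(P)J$ are the $2\times2$ minors of $P$, and its eigenvalues are $\theta,\mu,\theta\mu$. By the Perron–Frobenius theorem, $\operatorname{adj}(P)\phi=\theta\phi$ for some $\phi\ne0$ satisfying (2). If $\theta>0$, multiplying by $P$ gives $P\phi=\mu\phi$.

If $\theta=0$, then $\mu=0$ and $P\operatorname{adj}(P)=0$. Any nonzero column of $\operatorname{adj}(P)$ then serves, up to sign. If $\operatorname{adj}(P)=0$, all rows of $P$ equal some $\pi$, and we take $\phi=(-\pi_1,1-\pi_1,-\pi_1)^\top$.

**Lower bound.** Suppose $\mu=-\kappa<0$. A nonnegative eigenvector cannot have a negative eigenvalue, so $\phi_1>0$. Normalize $\phi=(-s,1,-t)^\top$, and put $a=P_{00}$ and $b=P_{11}$. Rows 0 and 1 of $P\phi=-\kappa\phi$ give
$$s(a+\kappa)\le P_{01},\qquad b+\kappa=P_{10}s+P_{12}t.$$
Since $P_{01}P_{10}\le ab$ and $P_{01}\le1-a$,
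$$P_{10}s\le\min\Big\{\frac{ab}{a+\kappa},\ \frac{(1-a)P_{10}}{a+\kappa}\Big\}.$$
The symmetric bound holds for $P_{12}t$. In particular, $b=0$ would force $\kappa=0$, so $b>0$.

The first expression in the minimum increases in $a$, and the second decreases. They meet at $a=P_{10}/(b+P_{10})$. Thus $P_{10}s\le F(P_{10})$ and $P_{12}t\le F(P_{12})$, where
$$F(x)=\frac{bx}{(1+\kappa)x+\kappa b}.$$
Concavity of $F$ gives $b+\kappa\le2F(\frac{1-b}2)$. This rearranges to $(1+\kappa)\big(\kappa(1+b)-b(1-b)\big)\le0$. Therefore
$$\kappa\le\frac{b(1-b)}{1+b}=3-(1+b)-\frac2{1+b}\le3-2\sqrt2.\qquad∎$$

## Appendix C: Proof of Proposition 1

### 1. Preliminaries and the top state

The map in (1) preserves nondecreasing vectors, so every $P^jq$ is nondecreasing. The number $(P^{j+1}q)_2$ is an average of the entries of $P^jq$, so it is at most $(P^jq)_2$. Hence $f_2(j)>0$ implies $f_2(j)>f_2(l)$ for all $l>j$. This proves part 1.

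The tie also gives $(Pq)_2\ge(P^kq)_2\ge(P^kq)_i>0$. Therefore $\sigma_2=1$.

Let $u=q-Mq$, so that $u\ge\rho$. The tie says that
$$\sum_{j=k}^{n-1}\beta^j\,e_iP^ju=0 .$$
Thus $\rho_0\le0$. Also $\rho_2>0$, because otherwise $q=\rho\le0$. On the set $T=\{s:r_s=r_2\}$ we have $u\ge\rho_2>0$. Consequently,
$$e_iP^j\text{ is not supported on }T\text{ for some }j\in[k,n). \tag{7}$$

### 2. The bottom state

Let $Y=\rho_2m-q$. Then $Y=(r_2\mathbf 1-r)+KY$, so $Y\ge r_2\mathbf 1-r\ge0$. Put $y=Y-MY$ and $t_j=(M^jy)_0$. Since $\sigma_2=1$, we have $y_2=0$. Telescoping gives
$$\sum_{j<\sigma_0}t_j=r_2-r_0>0,\qquad \sum_{j\ge l}t_j=(M^lY)_0\ge0. \tag{8}$$

**Claim.** If $l\ge\sigma_0$ and $t_l\le0$, then $t_j\le0$ for every $j\ge l$.

Write $\omega^j=e_0P^j$. The matrix $P^j$ is TP2 by the Cauchy–Binet formula, and every later $\omega^{j'}$ is a mixture of its rows. Hence
$$\omega^j_a\omega^{j'}_b\ge\omega^j_b\omega^{j'}_a\qquad(a<b,\ j\le j'). \tag{9}$$
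So the nonzero vectors $p^j=(\omega^j_0,\omega^j_1)$ have nondecreasing angle in the nonnegative quadrant. The sign of $t_j$ is the sign of $p^j\cdot(y_0,y_1)$.

If $p^l=0$, then (9) forces $p^j=0$ for all $j\ge l$, and the claim follows. Otherwise, use (8) to choose $j_0<\sigma_0$ with $t_{j_0}>0$. Suppose $t_j>0$ for some $j>l$. Then $p^l$ is a nonzero nonnegative combination of $p^{j_0}$ and $p^j$, which gives $t_l>0$. This contradiction proves the claim.

By the claim and (8), if $l\ge\sigma_0$ and $t_l\le0$, then $t_l=0$ and $\omega^lY=0$. The latter implies that $\omega^l$ is supported on $T$. So the terms $t_k,\dots,t_{n-1}$ are nonnegative, and by (7) at least one is positive. Using the tie,
$$\rho_2\big(g_0(k)-g_0(n)\big)=\sum_{j=k}^{n-1}t_j>0 .$$

### 3. The middle state

We first check that $q,\mathbf 1,\phi$ are linearly independent. By (2), $\phi$ is not constant. Suppose $q=a\mathbf 1+b\phi$. Since $q_2-q_0\ge r_2-r_0>0$, we have $b\ne0$, so $\phi$ is monotone. Then (2) forces $\phi_1=0$. This gives $f_1(j)=a\beta^j$, which excludes a tie.

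We can therefore write
$$m=\alpha q+\gamma\mathbf 1+\delta\phi .$$
Put $z=\beta\mu$, with $\beta^\infty=z^\infty=0$. Applying $I-K$ gives
$$c_s:=1-\alpha\rho_s=\gamma(1-\beta^{\sigma_s})+\delta\phi_s(1-z^{\sigma_s}),\qquad s=0,1,2. \tag{10}$$
Because $\rho$ is monotone, $c_1$ lies between $c_0$ and $c_2$. Define
$$H(j)=g_1(j)-\alpha f_1(j)=\beta^j(\gamma+\delta\phi_1\mu^j).$$
By the tie, it suffices to show that $H(k)>H(n)$. Note that
$$H(j)-H(j+1)=\beta^jh_j,\qquad h_j:=\gamma(1-\beta)+\delta\phi_1(1-z)\mu^j .$$

**Case A: $\gamma\le0$.** Suppose first that $\alpha>0$. Then $c_0\ge1$, so (10) and (2) force $\delta<0$. Since $\sigma_2=1$,
$$0\ge-\alpha(r_2-r_1)=c_2-c_1=\gamma(\beta^{\sigma_1}-\beta)+\delta\phi_2(1-z)-\delta\phi_1(1-z^{\sigma_1}).$$
All three terms on the right, taken with their signs, are nonnegative. Hence $r_1=r_2$ and $\phi_1=\phi_2=0$. Now $P\phi=\mu\phi$ gives $P_{10}=P_{20}=0$. So every $e_1P^j$ is supported on $T$, contradicting (7).

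Thus $\alpha\le0$, and $H(k)\ge g_1(k)>0$. It follows that $\delta\phi_1\mu^k>-\gamma\ge0$. Since $|\mu|\le1$, we get $\delta\phi_1\mu^n\le\delta\phi_1\mu^k$. Therefore $H(n)\le\beta^{n-k}H(k)<H(k)$.

In the remaining two cases, put $\ell=\sigma_1\le k$. We show that $h_j>0$ for every $j\ge\ell$, which suffices.

**Case B: $\gamma>0$ and $\delta\le0$.** By (10), $c_0,c_2>0$. Hence
$$\sum_{t<\ell}\beta^th_t=H(0)-H(\ell)=c_1>0 .$$
We claim that, for $j\ge\ell$,
$$\mu^j\le\frac{\sum_{t<\ell}\beta^t\mu^t}{\sum_{t<\ell}\beta^t}.$$
This is clear if $\mu\ge0$ or $\ell=1$. Otherwise the right side is at least $(1-|\mu|)/\ell$. Lemma 3 gives $|\mu|\le1/2$, so $\ell|\mu|^\ell\le1/2\le1-|\mu|$, and the claim follows.

Since $\delta\phi_1\le0$, the number $h_j$ is at least the $\beta^t$-weighted average of $h_0,\dots,h_{\ell-1}$. That average is positive.

**Case C: $\gamma>0$ and $\delta>0$.** If $\mu\ge0$, then $h_j>0$ directly. Suppose $\mu<0$. By (10), $c_0,c_2\le\gamma$. Hence $c_1\le\gamma$, which says that
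$$\delta\phi_1(1-z^\ell)\le\gamma\beta^\ell .$$
For $j\ge\ell$, it follows that
$$|\delta\phi_1(1-z)\mu^j|\le\frac{\gamma|z|^\ell}{1+z+\dots+z^{\ell-1}}\le\gamma|z| .$$
The last step is an equality for $\ell=1$. For $\ell\ge2$, it holds because the denominator is at least $1-|z|\ge|z|$. Therefore
$$h_j\ge\gamma(1-\beta-|z|)=\gamma\big(1-\beta(1-\mu)\big)>0.\qquad∎$$

## Appendix D: Proofs of Proposition 2 and Theorem 2

**Lemma 4 (Reversal).** For any number of states, suppose that at subsidy $\lambda$
$$f_i(1)=f_i(2)>\max_{3\le n\le\infty}f_i(n).$$
Suppose also that $g_i(1)<g_i(2)$ under every optimal schedule with $\sigma_i=1$. Then $\Delta(\Gamma_i,\lambda')>0>\Delta(\Gamma_i,\lambda'')$ for some $\lambda'<\lambda<\lambda''$.

*Proof.* Every optimal schedule has $\sigma_i\in\{1,2\}$. By Lemma 2, all of them satisfy $g_i(1)<g_i(2)$. Near $\lambda$ we have $\beta\Delta(\Gamma_i,\cdot)=f_i(2)-f_i(1)$. Lemma 1(3) then gives
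$$\beta\Delta(\Gamma_i,\lambda+\eta)=-\eta\big(g_i(2)-g_i(1)+o(1)\big)$$
along a sequence on each side of $0$. ∎

*Proof of Proposition 2.* Put $\kappa=-\mu$ and normalize $\phi_1=1$. For small $\epsilon>0$, define
$$q=x+\epsilon(\mathbf 1+t\phi),\qquad t=\frac{1-\beta}{\kappa(1+\beta\kappa)},\qquad r_i=q_i-\max_{1\le n\le\infty}(M^nq)_i .$$
Then $q$ solves (1) at $\lambda=0$, and $f_1(n)=\epsilon\beta^n(1+t\mu^n)$. The choice of $t$ gives $f_1(1)=f_1(2)>\max_{n\ge3}f_1(n)$.

As $\epsilon\to0$, the vector $r$ tends to $(x_0,0,(1-\beta\theta)x_2)^\top$, which is strictly increasing. Also $f_i(n)\to(\beta\theta)^nx_i$ uniformly in $n$, and $\theta\ge\kappa>0$. So $\sigma_2=1$ is eventually the only optimal delay for state 2, and the smallest optimal $\sigma_0$ tends to infinity. By Lemma 4 and continuity of $m$ in $K$, it remains to check that $g_1(1)<g_1(2)$ under the schedule $(\infty,1,1)$.

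For this schedule, $m_0=1$ and $(I-M)m=\mathbf 1-\xi e_0^\top$ for some $\xi$. Applying $R$ and reading coordinate 0 gives $\xi=\beta/((1-\beta)R_{00})$. Therefore
$$g_1(1)-g_1(2)=\beta(1-\xi P_{10}),$$
which is negative by (5). ∎

*Proof of Theorem 2.* Let $\pi=(1-2\eta,\eta,\eta)$, with $\eta\in(0,1/2)$ so small that $(C-1)\pi_0>2(1-\pi_0)$. Put $x=(-\eta,0,1-2\eta)^\top$. Then $\pi x=0$, and
$$\nu:=\sum_i\pi_ix_i^2=\eta(1-\eta)(1-2\eta).$$
Let $E_{ij}=x_ix_j\pi_j/\nu$ and $E'=I-\mathbf 1\pi-E$. The matrices $\mathbf 1\pi,E,E'$ are mutually orthogonal projections in $\ell^2(\pi)$. Define
$$P=\mathbf 1\pi+\tfrac12E-\kappa E' .$$
Its rows sum to one. At $\kappa=0$, its entries $\pi_j(1+x_ix_j/(2\nu))$ are positive. So are its minors on rows $i<k$ and columns $j<l$, which equal $\pi_j\pi_l(x_k-x_i)(x_l-x_j)/(2\nu)$.

Take $\kappa=C(1-\beta)/\beta$. For $\beta$ near $1$, the matrix $P$ is thus positive and TP2, with $\theta=1/2$ and $\mu=-\kappa$. Since $x_1=0$, we have $P_{10}=(1+\kappa)\pi_0$, and so
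$$\beta P_{10}=\pi_0+(C-1)(1-\beta)\pi_0 .$$
The entries $E_{00}$ and $E'_{00}$ are nonnegative and sum to $1-\pi_0$. Hence
$$(1-\beta)R_{00}=\pi_0+(1-\beta)\Big(\frac{E_{00}}{1-\beta/2}+\frac{E'_{00}}{1+\beta\kappa}\Big)\le\pi_0+2(1-\beta)(1-\pi_0).$$
The choice of $\eta$ now gives (5), and Proposition 2 applies. ∎
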